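# CONVERGENCE OF WEIGHTED-SUM METHODS ON REAL LINEAR SPACES: EXACT CONDITIONS ON THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when convex vector optimization problems can be solved through approximate solutions of their weighted sums. A method chooses weights adaptively, outputs convex combinations of the points returned by a scalar solver, and has to minimize a sublinear scalarizing function. The setting includes all pointed, solid, vectorially closed cones, with Gerstewitz's function, and the positive cones of Banach lattices. In this setting, a method converging on all bounded problems exists if and only if the dual cone has the Radon–Nikodým property. A method converging on all problems whose weighted sums are bounded below exists if and only if the dual cone is, in addition, relatively solid. When the relevant condition fails, there is one random problem on which each method fails almost surely. For normalized problems, we also determine within a factor of two the best accuracy after $n$ rounds of finitely many weighted sums.

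**Key words:** *vector optimization, weighted-sum scalarization, approximate proper efficiency, Gerstewitz's function, Radon–Nikodým property*

**Mathematics Subject Classification:** *90C29, 90C48, 90C60, 46B22, 46A40*

## 1 Introduction

Scalarization lets a solver for scalar problems be used on vector problems. In real linear spaces without topology, its theory has been developed in [1, 9, 10, 13]. Kiyani and Soleimani-damaneh [13] stress that iterative solvers return only approximate minimizers. They relate such points to approximate (weak/proper) efficiency through the dual cone, Gerstewitz's function and a Lagrangian. They also suggest that these relations should carry convergence results from scalar optimization over to vector optimization.

These theorems assert that a suitable weight exists. They do not say whether it can be found, or whether solutions of the weighted problems lead to the efficient point that is wanted. Suppose that a decision maker names an attainable objective vector $v$. Can we reach $v$, within any tolerance, by solving finitely many weighted sums approximately and combining their solutions? More generally, can we minimize Gerstewitz's function with reference point $v$ [8, 19] in this way? Its approximate minimizers are approximately efficient by [13, Theorem 4.11].

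With finitely many objectives, schemes of this kind are classical; see, e.g., [5, 15, 21]. In infinite dimensions, regret minimization provides them for bounded problems in spaces of nontrivial martingale type, that is, in superreflexive spaces [22, 23]. See [4] for recent upper bounds in general normed spaces. The lower bounds of [7, 18] use a new hard problem for each number of steps, so they limit uniform rates and leave convergence undecided. To our knowledge, no necessary and sufficient condition for convergence was known.

We give such conditions for every pointed convex cone $K$ that has a scalarizing function in the sense of Definition 2.1. All problems are convex. Methods access them only through weighted sums, and output convex combinations of the computed points.

- A method converging on all bounded problems exists exactly when $K^+$ has the Radon–Nikodým property. Otherwise no method can guarantee any fixed improvement on the trivial error, however long it runs (Theorem 4.4).
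- A method converging on all problems whose weighted sums are bounded below exists exactly when $K^+$ has the Radon–Nikodým property and is relatively solid (Theorem 4.5).
- For problems with a lower bound in the order, the last criterion remains exact for solid cones with Gerstewitz's function. Among separable Banach lattices, this class admits a convergent method exactly in $\mathbb R^d$ and $\ell_1$, up to lattice isomorphism (Theorems 4.5 and 4.6).
- For normalized problems, the best accuracy after $n$ rounds, each with finitely many weighted sums, agrees within a factor of two with a geometric quantity $\theta_n$ (Theorem 4.9).

Thus the transfer suggested in [13] can be made through weighted sums for second-order cones over all reflexive spaces. It cannot be made in this way for the natural orders of $C[0,1]$, $\ell_\infty$ and $L_\infty$, even with randomization and exact scalar solutions.

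Several techniques are borrowed. The transfinite slicing and the midpoint argument in Lemma 4.1 belong to the theory of the dentability index [14]. Deville and Matheron [6] used transfinite slicing to characterize the Radon–Nikodým property by a game, and ordinal ranks play a similar role in learning theory [3]. Lemma 4.3 uses a tree in the manner of Stegall [24] and the blocking argument of James [11]. The quantity $\theta_n$ comes from an asymptotic game of the kind studied in [2, 16], and the lower bound in Theorem 4.9 is a resisting-oracle argument [18].

Section 2 fixes the setting and collects the tools. Section 3 defines weighted-sum methods, links them to approximate proper efficiency, and describes an obstruction to convergence. The main results are proved in Section 4.

## 2 Preliminaries

Let $Y$ be a real linear space with algebraic dual $Y'$, and let $K\ne\{0\}$ be a pointed convex cone in $Y$. We put
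$$K^+=\{l\in Y':\ \langle l,k\rangle\ge0\ \ \forall k\in K\}.$$
The algebraic interior and the relative algebraic interior of a set $A$ are denoted by $cor(A)$ and $icr(A)$. The set is *solid* if $cor(A)\neq\emptyset$, and *relatively solid* if $icr(A)\ne\emptyset$. Its *vectorial closure* $vcl(A)$ consists of the points $y$ for which there is $z$ with $y+\lambda z\in A$ for arbitrarily small $\lambda\ge0$. The symbol $w^*$ refers to pointwise convergence on $Y$.

**Definition 2.1.** A sublinear function $h:Y\to\mathbb R$ is a *scalarizing function* for $K$ if
$$\{y: h(y)\le0\}=-K\qquad\text{and}\qquad K^+=cone(B),\quad\text{where } B=\{l\in Y': l\le h\}.$$

**Example 2.2.** (a) *The Gerstewitz case.* Let $K$ be vectorially closed, let $e\in cor(K)$, and put $h(y)=\min\{t: y\in te-K\}$. Then $B=\{l\in K^+:\langle l,e\rangle=1\}$; compare [13, Proposition 4.9]. Moreover, $h(y+te)=h(y)+t$.

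(b) *The lattice case.* Let $Y$ be a Banach lattice with positive cone $K$, and let $h(y)$ be the norm of $y^+$. Then $B$ is the positive part of the dual unit ball. It generates $K^+$ because positive functionals are continuous.

**Note:** A scalarizing function $h$ is fixed in all that follows.

The function $h$ is monotone with respect to $K$. The set $B$ is convex and $w^*$-compact, and $h(y)=\max_{l\in B}\langle l,y\rangle$. Since $K$ is pointed,
$$\|y\|=\max\{h(y),h(-y)\}$$
is a norm. We denote its unit ball by $U$, the dual Banach space by $Y^*$, and the dual unit ball by $U^*$. In the Gerstewitz case, $U=(e-K)\cap(-e+K)$. The bipolar theorem gives
$$U^*=conv(B\cup-B),\qquad Y^*=K^+-K^+. \tag{2.1}$$
So $Y^*$ depends only on $K$, and different scalarizing functions give equivalent norms.

**Definition 2.3.** The cone $K^+$ has the *Radon–Nikodým property* (RNP) if, for every subspace $Y_0\subseteq Y$ of at most countable dimension, $B$ is separable for the seminorm
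$$\|l\|_{Y_0}=\sup\{\langle l,y\rangle: y\in U\cap Y_0\}.$$

By (2.1) and the Hahn–Banach theorem, this says that every separable subspace of the completion of $Y$ has a separable dual. Equivalently, $Y^*$ has the RNP in the usual sense. A *slice* of $D\subseteq B$ is a nonempty set $\{l\in D:\langle l,y\rangle>a\}$ with $y\in Y$ and $a\in\mathbb R$.

The next result is due to Namioka and Phelps [17] and Stegall [24]; see [20, Theorems 2.32 and 2.34]. There the slices are defined by vectors of the completion. Vectors of $Y$ suffice because $B$ is bounded.

**Theorem 2.4.** *If $K^+$ has the RNP, then every nonempty subset of $B$ has slices of arbitrarily small norm diameter.*

We also use the minimax theorem. For a nonempty $w^*$-compact convex set $D\subseteq B$, vectors $y_1,\dots,y_t$ and numbers $c_1,\dots,c_t$, it gives
$$\max_{l\in D}\min_{s}\big(\langle l,y_s\rangle-c_s\big)=\min_{\lambda\in\Delta_t}\max_{l\in D}\sum_s\lambda_s\big(\langle l,y_s\rangle-c_s\big), \tag{2.2}$$
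where $\Delta_t$ is the set of probability vectors in $\mathbb R^t$.

The following lemma explains the role of relative solidness.

**Lemma 2.5.** *The following statements are equivalent.*

(i) *$K^+$ is relatively solid.*

(ii) *If every $l\in K^+$ is bounded below on a set $A\subseteq Y$, then there are $m\in K^+$ and $c\in\mathbb R$ with $\|y\|\le\langle m,y\rangle+c$ for all $y\in A$.*

(iii) *There is $m\in K^+$ with $\|k\|\le\langle m,k\rangle$ for all $k\in K$.*

*Proof.* Assume (i), and let $l_0\in icr(K^+)$. The sets $Q_j=\{l\in K^+: l\ge-j\text{ on }A\}$ are closed in $Y^*$ and cover $K^+$. By (2.1), $Y^*=\bigcup_{i,j\in\mathbb N}i(Q_j-l_0)$. By Baire's theorem, some $Q_j$ contains a closed ball, say with center $l$ and radius $\rho>0$. Then $\rho\|y\|\le\langle l,y\rangle+j$ on $A$, which gives (ii).

Taking $A=K$ in (ii) and using homogeneity gives (iii). Finally, (iii) implies $m+U^*\subseteq K^+$, so $m\in icr(K^+)$. $\square$

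Solidness of $K^+$ in $Y'$, assumed in [13, Theorem 4.6], is much stronger. By (2.1) it implies $Y'=Y^*$, and hence $\dim Y<\infty$.

## 3 Weighted-Sum Methods

By a *problem* we mean
$$\text{(VOP)}\qquad K-Min\ \{f(x):x\in\Omega\},$$
where $\Omega$ is a nonempty convex subset of a real linear space and $f:\Omega\to Y$ is $K$-convex. Given a reference point $v$, the task is to minimize $h(f(x)-v)$. Replacing $f$ by $f-v$, we take $v=0$ and put
$$h^*=\inf_{x\in\Omega}h(f(x)).$$
The reference point is *attainable* if $0\in f(\Omega)+K$. In that case $h^*\le0$.

**Definition 3.1.** A problem is

- *bounded* if $f(\Omega)\subseteq RU$ for some $R>0$;
- *normalized* if $f(\Omega)\subseteq U$ and $h^*\le0$;
- *bounded below* if $f(\Omega)\subseteq b+K$ for some $b\in Y$;
- *admissible* if $l\circ f$ is bounded below on $\Omega$ for every $l\in B$.

The first three kinds of problems are admissible. Admissibility says exactly that each weighted sum $l\circ f$ has, for each $\eta>0$, an *$\eta$-minimum*: a point whose value exceeds the infimum by at most $\eta$.

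**Definition 3.2.** A *method* is any rule assigning to each finite sequence $y_1,\dots,y_{t-1}$ in $Y$ a weight $l_t\in B$ and a tolerance $\eta_t>0$. A *run* on an admissible problem is a sequence $(x_t)$ in which $x_t$ is an $\eta_t$-minimum of $l_t\circ f$ and $y_t=f(x_t)$. Put
$$u_t=\min_{\lambda\in\Delta_t}h\Big(\sum_s\lambda_sy_s\Big),\qquad b_t=\max_{s\le t}\big(\langle l_s,y_s\rangle-\eta_s\big).$$
The *output* at step $t$ is $\hat x_t=\sum_s\lambda_sx_s$, for a minimizing $\lambda$.

For affine $f$, no other convex combination of $x_1,\dots,x_t$ is better than $\hat x_t$. In general, $K$-convexity and $l_s\le h$ give
$$b_t\le h^*\le h(f(\hat x_t))\le u_t. \tag{3.1}$$
The sequence $(b_t)$ is nondecreasing and $(u_t)$ is nonincreasing.

A method *converges* on a problem if $h(f(\hat x_t))\to h^*$ in every run. It *certifies* the problem if $u_t-b_t\to0$ in every run. Certification implies convergence, and makes $u_t-b_t\le\varepsilon$ a valid stopping rule which is eventually met.

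We shall use the growth condition
$$\exists\, m\in K^+,\ c\in\mathbb R:\qquad\|f(x)\|\le\langle m,f(x)\rangle+c\quad\forall x\in\Omega. \tag{3.2}$$
Bounded problems satisfy it with $m=0$.

Following [13], $x_0\in\Omega$ is *$\epsilon$-Benson vectorial proper efficient* ($\epsilon$-BeV) if
$$vcl\big(cone(f(\Omega)-f(x_0)+K+\epsilon)\big)\cap(-K)=\{0\}.$$
The next proposition shows that the stopping rule produces such points.

**Proposition 3.3.** *In the Gerstewitz case, let the problem be bounded below or satisfy* (3.2). *If $h(f(x_0))\le h^*+\varepsilon$, then $x_0$ is $\bar\varepsilon e$-BeV for every $\bar\varepsilon>\varepsilon$. If the reference point is attainable, then also $f(x_0)\in\varepsilon e-K$.*

*Proof.* Under either assumption there are $a\ge0$ and $c$ with $h(-f(x))\le a\,h(f(x))+c$ on $\Omega$. Let $y=f(x)-f(x_0)+k+\bar\varepsilon e$, with $x\in\Omega$ and $k\in K$. Then
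$$h(y)\ge h(f(x))-h(f(x_0))+\bar\varepsilon\ge\bar\varepsilon-\varepsilon>0,$$
and
$$h(-y)\le h(-f(x))+h(f(x_0))\le a\,h(y)+c+(a+1)h(f(x_0)).$$
Hence $h(-y)\le C\,h(y)$, with $C\ge0$ independent of $x$ and $k$. This inequality passes to the generated cone by homogeneity, and to its vectorial closure by continuity of $h$ on lines. If $y\in-K$ satisfies it, then $h(-y)\le0$, so $y\in K\cap(-K)=\{0\}$. The last assertion follows from $h^*\le0$. $\square$

We now describe the obstruction to convergence.

**Definition 3.4.** Let $z_1,z_2,\dots$ be random vectors with values in a fixed countable set $S\subseteq Y$. They form a *hard sequence of level $r>0$* if

(a) for each $l\in B$, we have $2^n\langle l,z_n\rangle\to0$ almost surely;

(b) $h\ge r$ on $conv\{z_n(\omega):n\ge1\}$ for every outcome $\omega$.

Let $\Omega_0$ be the set of finitely supported sequences $x=(\xi_n)$ with $\xi_n\ge0$ and $\sum\xi_n\le1$. For a hard sequence, let $P_\omega$ be the problem on $\Omega_0$ with the linear objective $f(x)=\sum\xi_nz_n(\omega)$. Its reference point is attained at $x=0$, and $h^*=0$ by (b).

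**Proposition 3.5.** *Let $(z_n)$ be a hard sequence of level $r$ with values in $U$, or with values in $b+K$ for some $b\in-K$. Then each $P_\omega$ is normalized, or bounded below, respectively. For every method and almost every $\omega$, there is a run on $P_\omega$ with $h(f(\hat x_t))\ge r$ for all $t$. This run is produced by a scalar solver which does not depend on the method.*

*Proof.* The first assertion holds because $U$ and $b+K$ are convex and contain $0$. Let $p_1,p_2,\dots$ be the unit sequences in $\Omega_0$. Given $(l,\eta)$, the solver returns the first $p_n$ that minimizes $l\circ f$. If there is none, it returns the first $p_n$ that is an $\eta$-minimum. If there is none of these either, it returns $0$, which is then a minimizer.

Fix a method. The weights it assigns to finite sequences in $S$ form a countable set $L$. For almost every $\omega$, we have $\langle l,z_n(\omega)\rangle\to0$ for all $l\in L$. For such $\omega$ and $l$,
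$$\inf_{\Omega_0}l\circ f=\inf_n\langle l,z_n(\omega)\rangle,$$
so the solver returns some $p_n$. By induction, every $l_t$ belongs to $L$ and every $y_t$ is one of the $z_n(\omega)$. Since $f$ is linear, (b) gives $h(f(\hat x_t))\ge r$. $\square$

**Remark 3.6.** (i) Randomization does not help. Suppose that the method depends on a random seed, and that $\langle l_t,y\rangle$ is measurable in the seed for each history and each $y$. By Fubini's theorem, for almost every fixed $\omega$ the method fails on $P_\omega$ with probability one.

(ii) In the Gerstewitz case, exact scalar solutions do not help. For small $\gamma>0$, replace $z_n$ by $z_n'=(1-\gamma)z_n-\gamma2^{-n}e$. The problem remains normalized or bounded below, and (b) holds with $(1-\gamma)r-\gamma$. By (a), the numbers $\langle l,z_n'\rangle$ almost surely tend to zero and are eventually negative, so their infimum is attained. The above proof applies, and now every $x_t$ is an exact minimizer.

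## 4 Convergence

This section has three parts. In the first, we construct a method, construct hard sequences, and deduce the characterizations. We begin with a rule for selecting weights.

**Lemma 4.1.** *Let $K^+$ have the RNP, and let $\delta>0$. One can select a point $\sigma_\delta(V)$ in each nonempty $w^*$-compact convex set $V\subseteq B$ so that no infinite sequence $V_1\supseteq V_2\supseteq\cdots$ of such sets satisfies*
$$\|l-\sigma_\delta(V_i)\|>\delta\qquad\forall l\in V_{i+1},\ \forall i.$$

*Proof.* Put $D_0=B$. Obtain $D_{\xi+1}$ from $D_\xi$ by removing all its slices of diameter at most $\delta/2$, and take intersections at limit ordinals. These sets are convex and $w^*$-compact. By Theorem 2.4 they decrease strictly while nonempty, so they are eventually empty.

Given $V$, compactness shows that the first ordinal $\zeta$ with $V\cap D_\zeta=\emptyset$ is a successor, say $\xi+1$. Put $\xi(V)=\xi$, and choose $\sigma_\delta(V)\in V\cap D_\xi$.

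If $l,l'\in V\cap D_\xi$, their midpoint lies in $D_\xi\setminus D_{\xi+1}$. It therefore lies in a slice of $D_\xi$ of diameter at most $\delta/2$. That slice contains $l$ or $l'$, so $\|l-l'\|\le\delta$. For a sequence as in the statement, $V_{i+1}$ would thus miss $D_{\xi(V_i)}$. The ordinals $\xi(V_i)$ would decrease strictly, which is impossible. $\square$

The following method needs no knowledge of the constants in (3.2).

**Theorem 4.2.** *If $K^+$ has the RNP, then one method certifies every admissible problem satisfying* (3.2).

*Proof.* Let $\eta_t=1/t$, and let $(\delta_t)$ be a sequence in $\{1,1/2,1/3,\dots\}$ taking each of these values infinitely often. Fix $l_1\in B$. After step $t$, define
$$V_t(\delta)=\{l\in B:\ \langle l,y_s\rangle\ge b_t+\delta(1+\|y_s\|),\ \ s=1,\dots,t\}.$$
These sets are convex and $w^*$-compact, and they decrease with $t$. Put $l_{t+1}=\sigma_{\delta_t}(V_t(\delta_t))$ if this set is nonempty, and $l_{t+1}=l_1$ otherwise.

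Consider a run, and fix $\delta=1/k$. If $\eta_{t+1}<\delta$ and $l\in V_{t+1}(\delta)$, the definition of $b_{t+1}$ gives
$$\langle l-l_{t+1},y_{t+1}\rangle\ge\delta(1+\|y_{t+1}\|)-\eta_{t+1}>\delta\|y_{t+1}\|.$$
Hence
$$\|l-l_{t+1}\|>\delta. \tag{4.1}$$
If all $V_t(\delta)$ were nonempty, those with $\delta_t=\delta$ and $t\ge k$ would contradict Lemma 4.1. So $V_t(\delta)=\emptyset$ for some $t$. By (2.2), some convex combination $\bar y=\sum\lambda_sy_s$ satisfies
$$h(\bar y)<b_t+\delta\Big(1+\sum_s\lambda_s\|y_s\|\Big).$$

Since $m\in cone(B)$, we have $m\le ah$ for some $a\ge0$. Thus (3.2) gives $\sum\lambda_s\|y_s\|\le a\,h(\bar y)+c$. Put $d=h(\bar y)-b_t\ge0$. As $b_t\le h^*$,
$$d\le\delta(1+c+ah^*+ad).$$
When $a\delta\le1/2$, we obtain
$$u_t-b_t\le d\le2\delta(1+c+ah^*).$$
Since $\delta$ is arbitrarily small and $u_t-b_t$ is nonincreasing, $u_t-b_t\to0$. $\square$

We make no claim that $\sigma_\delta$ is computable. If $B$ is norm separable, however, it is enough to let $l_t$ visit each member of a countable dense subset of $B$ infinitely often. Indeed, (4.1) then excludes a common point of the compact sets $V_t(\delta)$.

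The next lemma produces a hard sequence from the failure of either condition on $K^+$.

**Lemma 4.3.** (i) *If $K^+$ fails the RNP, then for every $r\in(0,1)$ there is a hard sequence of level $r$ with values in $U$.*

(ii) *If $K^+$ is not relatively solid, then for every $r>0$ there is a hard sequence of level $r$ with values in $K$.*

*Proof.* (i) There are a subspace $Y_0$ of countable dimension, a number $c>0$ and an uncountable set $T\subseteq B$ with $\|l-l'\|_{Y_0}>2c$ for distinct $l,l'\in T$. Give $T$ the topology of pointwise convergence on $Y_0$, which has a countable base. After removing countably many points, we may assume that every nonempty open subset of $T$ is uncountable.

We define nonempty open sets $T_s$ for all finite sequences $s$ of signs, starting with $T_\emptyset=T$. Given $T_s$, choose $l,l'\in T_s$ and $v_s\in U\cap Y_0$ with $\langle l-l',v_s\rangle>2c$. Put
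$$a_s=\tfrac12\langle l+l',v_s\rangle\in[-1,1],\qquad T_{(s,\pm1)}=\{m\in T_s:\ \pm(\langle m,v_s\rangle-a_s)>c\}.$$

Let $\omega_1,\omega_2,\dots$ be independent uniform signs, and write $s(i)=(\omega_1,\dots,\omega_{i-1})$. Split $\mathbb N$ into consecutive intervals $I_n$ of length $8^n$, and set
$$w_n=8^{-n}\sum_{i\in I_n}\omega_iv_{s(i)}\in U,\qquad\alpha_n=8^{-n}\sum_{i\in I_n}\omega_ia_{s(i)}.$$
For fixed $l\in B$, the variables $\omega_i\langle l,v_{s(i)}\rangle$ are orthogonal and bounded by one. Hence $\mathbb E\langle l,w_n\rangle^2\le8^{-n}$, so $\sum_n\mathbb E(2^n\langle l,w_n\rangle)^2<\infty$. This proves (a) of Definition 3.4 for $(w_n)$.

In the same way, $\alpha_n\to0$ almost surely. We discard the null set where this fails. For each $N$, any $l\in T_{s(i)}$ with $i>\max I_N$ satisfies $\langle l,w_n\rangle>c+\alpha_n$ for all $n\le N$. After deleting finitely many initial terms, depending on $\omega$, we therefore have
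$$h\ge c/2\quad\text{on } conv\{w_n:n\ge1\}.$$

It remains to raise the level from $c/2$ to $r$. Fix $\omega$ and $\gamma\in(0,c/2)$. Let $p$ be either $h$ or $y\mapsto h(-y)$. The numbers
$$\beta_j=\inf\{p(w):\ w\in conv\{w_n:n\ge j\}\}$$
increase to a finite limit $\beta$. Choose $j$ with $\beta_j>\beta-\gamma/2$. Beyond $j$, choose successive, disjointly supported convex combinations of the $w_n$, with rational coefficients, at which $p<\beta+\gamma/2$. On the convex hull of this new sequence, $p$ varies by at most $\gamma$.

Do this first for $h$, and then, with the resulting sequence, for $y\mapsto h(-y)$. We obtain a sequence $(w_n')$ on whose convex hull both functions vary by at most $\gamma$. Let $R\ge c/2$ be the supremum of the norm on this hull. For a suitable sign $\tau$, we have $h(\tau w)\ge R-\gamma$ throughout the hull. Choose a rational $R'\in[R,R+\gamma]$, and put $z_n=\tau w_n'/R'$. Then $z_n\in U$, and on $conv\{z_n\}$,
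$$h\ge\frac{R-\gamma}{R+\gamma}\ge\frac{c-2\gamma}{c+2\gamma}.$$
This is at least $r$ for small $\gamma$.

The $z_n$ lie in the rational span of the $v_s$, which is countable. They are measurable if each choice is the first permissible one in a fixed enumeration, since all the infima and suprema can be taken over rational combinations. Finally, $w_n'$ is a convex combination of original terms with indices at least $n$, so (a) is preserved.

(ii) The origin lies in the norm closure of $conv\{k\in K:\|k\|=1\}$. Otherwise, separation would give a functional as in Lemma 2.5(iii). So there are random unit vectors $k_n\in K$, each with finitely many values, such that $\|\mathbb Ek_n\|\le8^{-n}$. Put $z_n=r2^nk_n$.

For $l\in B$, the variables $2^n\langle l,z_n\rangle$ are nonnegative and have expectations at most $r2^{-n}$. This gives (a). In a convex combination $\sum\lambda_nz_n$, some $\lambda_j$ is at least $2^{-j}$. Since $h(k_j)=1$, monotonicity gives $h(\sum\lambda_nz_n)\ge\lambda_jh(z_j)\ge r$, which is (b). $\square$

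Theorems 4.4 and 4.5 are the two characterizations. In statement (iv) below, note that every feasible point of a normalized problem satisfies $h(f(x))\le1$.

**Theorem 4.4.** *The following statements are equivalent.*

(i) *$K^+$ has the RNP.*

(ii) *Some method certifies every bounded problem.*

(iii) *Some method converges on every bounded problem.*

(iv) *There are $r\in(0,1)$ and a method such that every run on every normalized problem has $h(f(\hat x_t))<r$ for some $t$.*

*Proof.* Theorem 4.2 gives (i)$\Rightarrow$(ii), and (3.1) gives (ii)$\Rightarrow$(iii). Statement (iii) implies (iv) for every $r\in(0,1)$. If (i) fails, then Lemma 4.3(i) and Proposition 3.5 contradict (iv). $\square$

**Theorem 4.5.** *The following statements are equivalent.*

(i) *$K^+$ has the RNP and is relatively solid.*

(ii) *Some method certifies every admissible problem.*

(iii) *Some method converges on every admissible problem.*

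*In the Gerstewitz case, they are also equivalent to:*

(iv) *Some method converges on every problem that is bounded below.*

*Proof.* Under (i), every admissible problem satisfies (3.2), by Lemma 2.5. So Theorem 4.2 gives (ii). Clearly (ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

Each of (iii) and (iv) forces $K^+$ to be relatively solid, by Lemma 4.3(ii) and Proposition 3.5. Statement (iii) forces the RNP by Theorem 4.4. In the Gerstewitz case so does (iv), because $RU\subseteq-Re+K$. $\square$

For nonsolid cones, problems that are bounded below can behave differently. The next theorem settles this class for separable Banach lattices.

**Theorem 4.6.** *In the lattice case, let $Y$ be separable. Some method converges on every problem that is bounded below if and only if $Y$ is lattice isomorphic to $\ell_1$ or to some $\mathbb R^d$.*

*Proof.* Suppose that such a method exists. As in the last proof, $K^+$ is relatively solid. With $m$ from Lemma 2.5(iii), the function $y\mapsto\langle m,|y|\rangle$ is an equivalent lattice norm that is additive on $K$. By Kakutani's theorem [12], a Banach lattice with such a norm is lattice isometric to some $L_1(\mu)$. This space is either purely atomic, in which case separability finishes the proof, or contains $L_1[0,1]$ as a sublattice. We exclude the second case.

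Divide $[0,1]$ into $8^n$ equal intervals, and divide each interval into $2^{n+1}$ equal cells. Choose one cell in each interval, uniformly and independently, and let $A_n$ be their union. Put
$$z_n=2^{n+1}\mathbf 1_{A_n}-\mathbf 1\ge-\mathbf 1.$$
A functional $l\in B$ acts on $L_1[0,1]$ through a bounded function $\varphi$. Then $\langle l,z_n\rangle$ is a sum of $8^n$ independent centered variables, each bounded by $2\|\varphi\|_\infty8^{-n}$. Its second moment is $O(8^{-n})$, which gives (a).

The set $A=\bigcup_nA_n$ has measure at most $1/2$, so $\int_Az_n\ge1/2$ for all $n$. Hence $\int z^+\ge1/2$ for all $z\in conv\{z_n\}$. By equivalence of norms, $(z_n)$ is a hard sequence of some positive level. This contradicts Proposition 3.5.

Conversely, identify $Y$ with $\ell_1(\Gamma)$, where $\Gamma$ is at most countable. Let $D\subseteq K^+$ be the countable set of positive rational-valued functions on $\Gamma$ that are constant outside a finite set. Write each $m\in D$ as $a_ml_m$, with $a_m>0$ and $l_m\in B$. The method uses every $l_m$ infinitely often, with $\eta_t=1/t$.

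Let $f(\Omega)\subseteq b+K$, and suppose that $u_t\not\to h^*$ in some run. Then there are $x\in\Omega$ and $\varepsilon>0$ with $u_t\ge h(f(x))+\varepsilon$ for all $t$. By (2.2) and compactness, some $l\in B$ satisfies $\langle l,y_t\rangle\ge h(f(x))+\varepsilon$ for all $t$.

Since $l$ is a bounded function and $f(x)-b$ is summable, there is $m\in D$ with $m\ge l$ and $\langle m-l,f(x)-b\rangle<\varepsilon/2$. Whenever $l_t=l_m$,
$$\langle l,y_t\rangle\le\langle m,f(x)\rangle+a_m\eta_t-\langle m-l,b\rangle<h(f(x))+\varepsilon/2+a_m\eta_t.$$
This is a contradiction for large $t$. $\square$

The table shows when a convergent method exists for the classical cones. We use Gerstewitz's function for the solid ones.

| Ordering cone | Bounded problems | Problems bounded below | Admissible problems |
|---|---|---|---|
| $\mathbb R^d_+$; $\{(t,x):t\ge\Vert x\Vert\}\subseteq\mathbb R\times X$ with $X$ reflexive | yes | yes | yes |
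| positive cone of $c_0$, $c$, $\ell_p$, $L_p[0,1]$, for $1<p<\infty$ | yes | no | no |
| positive cone of $\ell_1$ | no | yes | no |
| positive cone of $L_1[0,1]$, $C[0,1]$, $\ell_\infty$, $L_\infty[0,1]$ | no | no | no |

In the second part of this section, we turn to the degree of accuracy. Weighted sums can be solved in parallel, so we count rounds.

**Definition 4.7.** An *$n$-round method* chooses, in each of $n$ rounds, a nonempty finite set of weights in $B$ and a positive tolerance. These choices depend on the values received in earlier rounds. It receives the value of $f$ at an approximate minimizer for each weight, and forms its output $\hat x$ as in Definition 3.2. Let $\rho_n$ be the infimum, over these methods, of the supremum of $h(f(\hat x))$ over all runs on normalized problems.

For a nonempty finite set $F\subseteq B$, let $F^\perp$ be the common kernel of its members. Define
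$$\theta_n=\inf_{F_1}\ \sup_{z_1\in U\cap F_1^\perp}\cdots\ \inf_{F_n}\ \sup_{z_n\in U\cap F_n^\perp}\ \min_{\lambda\in\Delta_n}h\Big(\sum_t\lambda_tz_t\Big).$$
This is the value of a game in which the first player names the sets $F_t$ and the second replies with the vectors $z_t$. We have $0\le\theta_{n+1}\le\theta_n\le1$.

A weighted sum controls a functional from one side only, whereas this game requires exact annihilation. The following lemma passes from one to the other in a single round.

**Lemma 4.8.** *Let $F\subseteq B$ be nonempty and finite, and let $0<\delta<1$. There is a finite set $G\subseteq B$ with the following property. For every normalized problem and any $(\delta/2)$-minima $x_l$ of $l\circ f$, $l\in G$, some convex combination of the $f(x_l)$ has the form*
$$w+(2+2\delta)z,\qquad h(w)\le3\delta,\quad z\in U\cap F^\perp.$$

*Proof.* Let $W=\{y\in U:h(y)\le\delta\}$, so that $\delta U\subseteq W$. By the bipolar theorem,
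$$W^\circ:=\{m\in Y':m\le1\text{ on }W\}=conv(U^*\cup\delta^{-1}B).$$
The set $W^\circ\cap span(F)$ is bounded and finite-dimensional. Choose a finite $\delta$-net $(m_i)$ in it, and write
$$m_i=(1-\tau_i)m_i'+\tau_i\delta^{-1}l_i,\qquad m_i'\in U^*,\quad l_i\in B,\quad\tau_i\in[0,1].$$
Let $G$ be a finite $(\delta/2)$-net in $D=conv\{l_i\}$.

For $l\in G$ we have $\langle l,f(x_l)\rangle\le h^*+\delta/2\le\delta/2$. So each member of $D$ is at most $\delta$ at one of the vectors $f(x_l)\in U$. By (2.2), some convex combination $y\in U$ of these vectors satisfies $\langle l_i,y\rangle\le\delta$ for all $i$. Therefore $\langle m_i,y\rangle\le1$ for all $i$, and
$$\langle m,y\rangle\le1+\delta\qquad\forall m\in W^\circ\cap span(F).$$

Let $\pi$ be the quotient map onto the finite-dimensional space $Y/F^\perp$, whose dual is $span(F)$. The convex set $\pi(W)$ has $0$ in its interior. The bipolar theorem in this space gives
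$$\pi(y)\in(1+\delta)\overline{\pi(W)}\subseteq(1+2\delta)\pi(W).$$
Choose $w\in(1+2\delta)W$ with $y-w\in F^\perp$. Then $h(w)\le3\delta$ and $\|y-w\|\le2+2\delta$. $\square$

**Theorem 4.9.** *For every $n\ge1$,*
$$\theta_n\le\rho_n\le2\theta_n.$$
*Moreover, either $\rho_n=1$ for all $n$, or there are $C,a>0$ with $\rho_n\le Cn^{-a}$ for all $n$.*

*Proof.* Fix an $n$-round method and $r<\theta_n$. In round $t$, let $F_t$ be the set of all weights used so far, including the current ones. Choose $z_t\in U\cap F_t^\perp$ by a strategy of the second player that secures a payoff above $r$. Answer each current weight $l$ by a vector minimizing $l$ among $z_1,\dots,z_t$.

Since $\langle l,z_s\rangle=0$ for all $s\ge t$, this answer minimizes $l$ on $\Omega=conv\{0,z_1,\dots,z_n\}$. We have thus described a run on the normalized problem $f(x)=x$ on $\Omega$. Its output lies in $conv\{z_1,\dots,z_n\}$, where $h>r$. Hence $\rho_n\ge\theta_n$.

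Now let $r>\theta_n$, and fix a strategy of the first player that secures a payoff below $r$. When it names $F_t$, use the weights of Lemma 4.8 to obtain $w_t+(2+2\delta)z_t$, and treat $z_t$ as the reply. After $n$ rounds, $h(\sum\lambda_tz_t)<r$ for some $\lambda\in\Delta_n$. By sublinearity, the output satisfies
$$h(f(\hat x))\le3\delta+(2+2\delta)r.$$
Letting $\delta\to0$ and $r\to\theta_n$ gives $\rho_n\le2\theta_n$.

If all $\theta_n$ equal one, then so do all $\rho_n$, because $\rho_n\le1$. Otherwise, let $\theta_n<r<1$ and $q=(1+r)/2$. In $n$ moves, the first player can force a convex combination $z$ of the replies with $h(z)<r$. Applying the same strategy to the negatives of the next $n$ replies gives a convex combination $z'$ with $h(-z')<r$. Thus $2n$ moves force the combination $(z+z')/2$, whose norm is at most $q$.

We claim that $(2n)^k$ moves force a convex combination of norm at most $q^k$. Assume this for $k$. By adding a prescribed set $F$ to each move, the player can also place that combination in $F^\perp$. Divided by $q^k$, it is then a legitimate reply to $F$. Using such replies in the above strategy of length $2n$ proves the claim for $k+1$.

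Hence $\theta_{(2n)^k}\le q^k$ for all $k$. Since $(\theta_j)$ is nonincreasing, it decays polynomially, and so does $(\rho_j)$. $\square$

**Example 4.10.** In the lattice case $Y=\ell_p$, with $1<p<\infty$, we have $\theta_n=n^{1/p-1}$. By naming long initial lists of coordinate functionals, the first player makes the replies arbitrarily close to disjointly supported vectors of $U$. The average of $n$ such vectors has $h\le n^{1/p-1}$. On the other hand, the unit vectors are weakly null, so their distances to any $F^\perp$ tend to zero. The second player can therefore reply arbitrarily close to distinct unit vectors, on whose convex hull $h\ge n^{1/p-1}$.

The same argument gives $\theta_n=1/n$ for $c_0$. The lower estimate also shows that $\rho_n=1$ for all $n$ in the $\ell_2$-sum of spaces $\ell_{p_k}$ with $p_k\downarrow1$. This lattice is reflexive. So one method certifies all its bounded problems, although no fixed number of rounds improves the worst-case error.

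In the last part of this section, we consider the constrained problem
$$\text{(CVOP)}\qquad K-Min\ \{f(x):x\in E,\ g(x)\in-M\}.$$
Here $M\ne\{0\}$ is a pointed convex cone in a real linear space $Z$, with a scalarizing function $h_M$. The set $E$ is convex, $f$ is $K$-convex, and $g:E\to Z$ is $M$-convex. We assume that the reference point is attainable, that is, $(f(x),g(x))\in-(K\times M)$ for some $x\in E$.

The function $\max\{h(y),h_M(z)\}$ is a scalarizing function for $K\times M$. The weighted sums of $(f,g)$ are the Lagrangians $\langle l,f(x)\rangle+\langle\mu,g(x)\rangle$ on $E$. We say that a method for $K\times M$ *solves* (CVOP) if every run satisfies
$$\limsup_t h(f(\hat x_t))\le0\qquad\text{and}\qquad\limsup_t h_M(g(\hat x_t))\le0.$$

**Corollary 4.11.** *Some method solves every such (CVOP) with $(f,g)$ bounded if and only if $K^+$ and $M^+$ both have the RNP. Some method solves every such (CVOP) with $(f,g)$ admissible if and only if, in addition, both dual cones are relatively solid.*

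*Proof.* We have $(K\times M)^+=K^+\times M^+$, which is relatively solid exactly when both factors are. It has the RNP exactly when both factors do. Indeed, $Y$ and $Z$ are subspaces of $Y\times Z$, and every subspace of $Y\times Z$ of countable dimension lies in a product of subspaces of at most countable dimension.

Sufficiency now follows from Theorems 4.4 and 4.5. Necessity follows from Lemma 4.3 and Proposition 3.5, since the reference point of each $P_\omega$ is attainable. $\square$
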